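# Random Access to the Terminal Representation in Planar Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The terminal representation (TR) of a linearly-solvable Markov decision process tabulates the exponentiated optimal value of every state for every terminal state. Its attraction is that any entry can be read without planning. We ask whether this requires the whole table, and show that it does not in a planar environment with terminal states along its boundary. With $n$ states and $T$ terminal states, $O(\varepsilon^{-1}n\log^2T)$ words suffice to return any entry, however small, to relative error $\varepsilon$ in $O(\log T)$ time. The dynamics need not be reversible, and rewards, temperature and horizon affect only the word length. The proof rests on a counting theorem: however the boundary is cut into intervals, only $O(n/\varepsilon)$ essentially different rows appear on all the intervals together. We then show that the optimal value function of any terminal reward can be kept in $O(T\log T)$ further words and read in polylogarithmic time. Finally, the default representation of any planar environment can be read in polylogarithmic time from $\tilde O(n^{4/3})$ words. These results carry multiple-source shortest paths and Voronoi distance oracles from zero temperature to all temperatures.

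## 1 Introduction

Predictive representations spend memory in order to save planning. On $n$ states, the successor representation [1] and the default representation (DR) [2] have $n^2$ entries. Esterhuysen and Jonsson [3] introduced the *terminal representation* (TR), which has one column for each of the $T$ terminal states. They stress that it is smaller and can be used as it stands.

In hierarchical problems, the terminal states are the exits of a subproblem, and there may be many. An open $N\times N$ room has a model of size $O(N^2)$ but a TR with about $4N^3$ entries. Keeping only the model saves memory, but then reading an entry means solving a linear system. This suggests a question: *can the TR be almost as small as the model and almost as quick to read as the table?*

The right notion of accuracy is relative error. Values are logarithms of TR entries, and these entries typically decay exponentially with distance. Under this notion we answer the question positively for planar environments.

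- **Few distinct rows.** Restricted to short intervals of the boundary, most rows of the TR are nearly proportional to other rows (Theorem 4.2).
- **Compact table.** The TR fits in near-linear space with logarithmic access time (Theorem 4.3).
- **Compact tasks.** An optimal value function takes barely more space than the terminal rewards that define it (Theorem 5.1).
- **Arbitrary goals.** The whole DR fits in $\tilde O(n^{4/3})$ space with polylogarithmic access time, wherever the terminal states lie (Theorem 5.2).

## 2 Background

**Linearly-solvable Markov decision process:** An LMDP [4] has non-terminal states $\mathcal S$, terminal states $\mathcal T$, a default kernel $\mathcal P^\mu$, a temperature $\lambda>0$, and a reward $\mathcal R$ that is negative on $\mathcal S$. Put $D(s,s')=e^{\mathcal R(s)/\lambda}\mathcal P^\mu(s'\mid s)$ for $s\in\mathcal S$, let the terminal rows of $D$ be zero, and define
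$$G=(\mathrm{Id}-D)^{-1}=\sum_{k\ge0}D^k .$$

**Terminal and default representations:** The TR $M$ is the $\mathcal S\times\mathcal T$ submatrix of $G$. The DR has entries $G(s,s')e^{\mathcal R(s')/\lambda}$. A *task* is a vector $y\ge0$ of exponentiated terminal rewards. Its optimal value function is $\lambda\log z$, where $z=My$ [3].

**Networks:** It is convenient to work slightly more generally. A *network* is a set $V$ of $n$ vertices with a non-negative matrix $D$ whose row sums are below one. A *transition* is a pair $(x,x')$ with $x\ne x'$ and $D(x,x')>0$. The network is *planar* if the undirected graph of its transitions is planar, in which case there are at most $6n$ transitions.

A *disc network* is drawn without crossings in a closed disc, with a set $B$ of $T$ vertices on the boundary circle. We number $B$ around the circle. An *interval* is a non-empty set of consecutive numbers, while an *arc* may also wrap around. Adding isolated vertices if necessary, we take $T\ge3$. The main example is a four-neighbour gridworld with any obstacles and one-way moves, whose exits $B=\mathcal T$ lie on the outer wall.

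The weight of a walk is the product of the entries of $D$ along it, so $G(x,x')$ is the total weight of the walks from $x$ to $x'$. Those that end at their first visit to $x'$ have weight $H(x,x')=G(x,x')/G(x',x')$. Counting the walks from $x$ to $b$ that visit $x'$ gives
$$H(x,x')\,G(x',b)\le G(x,b).\tag{1}$$

**Accuracy and storage:** For $\varepsilon\in(0,1]$, write $a\approx_\varepsilon b$ if $e^{-\varepsilon}b\le a\le e^{\varepsilon}b$. This preserves zeros and corresponds to an additive error of $\lambda\varepsilon$ in the value.

Fix $W\ge1$ such that the non-zero entries of $D$ and of all tasks lie in $[e^{-W},e^W]$, and the row sums of $D$ are at most $1-e^{-W}$. A *word* has $O(\log(nW/\varepsilon))$ bits, and operations on words take unit time. Each non-zero number we store has a logarithm bounded by a polynomial in $n$, $W$ and $\log(1/\varepsilon)$, and queries never subtract these numbers. Floating-point rounding therefore changes $\varepsilon$ only by a constant factor, and we ignore it.

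## 3 Related work

Composition over terminal rewards goes back to Todorov [5]. Infante et al. [6] use it hierarchically, storing one value function per exit, and these functions are the columns of the TR [3].

For general planar networks, the best earlier guarantees we know come from separators. Nested dissection [7] stores a factorisation in $O(n\log n)$ words and computes a whole vector $My$ in $O(n\log n)$ operations, but does not provide fast access to single entries. Tabulating $G$ on separators gives access time $O(Q)$ with space $O(nT/Q+nQ)$ for the TR and $O(n^2/Q+nQ)$ for the DR. Polylogarithmic access then costs nearly the full table. Hierarchical matrices [8] and butterfly factorisations [9] compress operators under analytic assumptions and with normwise error. Our first data structure can be viewed as a non-negative butterfly. Recent algorithms compute inverses and solutions of diagonally dominant systems to entrywise relative error [10, 11], but output them explicitly.

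The closest work concerns shortest paths, which are the zero-temperature limit. Klein [12] stores all distances to one face of a planar graph in $O(n\log n)$ words. Das et al. [13] do so by halving the face and contracting shared parts of shortest-path trees, and we borrow their halving scheme. At positive temperature all walks contribute and there are no such trees. Theorem 4.2 replaces the contraction argument.

Section 5 follows the Voronoi approach to distance oracles [14, 15]. From Gawrychowski et al. [16] we take the idea of searching through three-coloured faces. From Charalampopoulos et al. [17] we take the layout behind the exponent $4/3$. Their queries find one optimal exit, whereas ours must sum over all exits.

Sign restrictions for planar networks are classical [18, 19], and Theorem 4.1 uses a standard nodal-domain argument. We regard Theorem 4.2 and the three data structures as the new results.

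## 4 Compressing the terminal representation

We first describe how two rows of the TR can differ. We then count the different rows and use the count to store the table.

**Unimodality:** Call a function $f$ on a subset of $B$ *unimodal* if any four distinct points $b_1,b_2,b_3,b_4$ of its domain, in cyclic order, satisfy
$$\max\{f(b_2),f(b_4)\}\ge\min\{f(b_1),f(b_3)\}.$$
Equivalently, every set $\{f>t\}$ is an arc of the domain. The property survives restriction and composition with monotone functions, whether increasing or decreasing.

**Theorem 4.1.** *In a disc network, for any $x,x'\in V$, the function $b\mapsto G(x',b)/G(x,b)$ is unimodal on $\{b\in B:G(x,b)>0\}$.*

*Proof:* See Appendix A.1. $\blacksquare$

The optimal kernel for the single goal $\tau$ is $D(s,s')G(s',\tau)/G(s,\tau)$. So as the goal travels around the boundary, the probability of each move rises once and falls once.

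**Counting rows:** For an interval $I$, let $d_I(x,x')$ be the Hilbert projective distance between the rows $G(x,\cdot)$ and $G(x',\cdot)$ restricted to $I$. It is infinite if their supports differ. Otherwise it is the oscillation (maximum minus minimum) of $\log(G(x,b)/G(x',b))$ on the common support. Oscillation over an empty set is zero. This distance satisfies the triangle inequality and vanishes when the rows are positive multiples of each other. A set is *$\delta$-separated* if its pairwise distances exceed $\delta$.

**Theorem 4.2.** *Let $I_1,\dots,I_q$ be disjoint intervals in a disc network, and let $\delta\in(0,1]$. If $V_j\subseteq V$ is $\delta$-separated under $d_{I_j}$ for each $j$, then*
$$\sum_{j=1}^q|V_j|\le\frac{50\,n}{\delta}.$$

*Proof:* See Appendix A.2. $\blacksquare$

The trivial bound is $qn$. The theorem removes the dependence on $q$ without introducing any dependence on the weights. Its proof gives each transition a budget of two units, shared among all intervals, and charges the separated rows to these budgets.

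**Storage:** We halve the boundary recursively. On each half we keep only a separated set of rows, and replace every other row by a pointer and a scale factor.

**Theorem 4.3.** *Every disc network has a data structure of $O(\varepsilon^{-1}n\log^2T)$ words that, given $x\in V$ and $b\in B$, returns $\widehat G(x,b)\approx_\varepsilon G(x,b)$ in $O(\log T)$ time.*

*Proof:* See Appendix A.3. $\blacksquare$

Each answer is a product of at most $\lceil\log_2T\rceil+1$ stored numbers. For the $N\times N$ room, storage falls from order $N^3$ to $O(\varepsilon^{-1}N^2\log^2N)$. Terminal states spread over $k$ faces can be handled with one structure per face.

## 5 Additional properties: tasks and the default representation

**Tasks:** Even with the full TR at hand, evaluating $z(s)=\sum_\tau M(s,\tau)y(\tau)$ takes $T$ operations, while caching $z$ takes $n$ words per task. Both costs can be avoided together.

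**Theorem 5.1.** *Every disc network has an index of $O(\varepsilon^{-1}n\log^2T)$ words with the following property. Each task $y\ge0$ on $B$ has a record of $O(T\log T)$ words such that, from the index and the record, $z(x)=\sum_{b\in B}G(x,b)y(b)$ can be computed up to $\approx_\varepsilon$ for any $x\in V$ in time $O(\varepsilon^{-1}\log^3T\,\log(T/\varepsilon))$.*

*Proof:* See Appendix A.4. $\blacksquare$

**Default representation:** A column of the DR, seen from outside a region that contains its goal, is the exponentiated value function of a task on the boundary of that region. Theorem 5.1 therefore compresses the DR as well.

**Theorem 5.2.** *Every planar network has a data structure of $O(\varepsilon^{-1}n^{4/3}\log^2n)$ words that returns any entry of $G$ up to $\approx_\varepsilon$ in time $O(\varepsilon^{-1}\log^4n\,\log(n/\varepsilon))$.*

*Proof:* See Appendix A.5. $\blacksquare$

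Taking $D=\gamma\mathcal P^\pi$ gives the same result for the discounted successor representation of any policy $\pi$ in a planar environment.

**Zero temperature:** These theorems include exact shortest paths as a special case. Given integer lengths $1\le\ell(e)\le\ell_{\max}$, put $D(e)=\beta^{\ell(e)}$ with $\log(1/\beta)=10n\ell_{\max}\log(2n)$. The sum of $(2n)^{-\text{length}}$ over all walks from $x$ is at most $2$. So if $u$ is at distance $d$ from $x$,
$$\beta^d\le G(x,u)\le2(2n\beta)^d .$$
Rounding $\log\widehat G(x,u)/\log\beta$ then recovers $d$. Up to logarithmic factors, Theorems 4.3 and 5.2 thus imply the space and query bounds of [12] and of the $n^{4/3}$ oracle in [17] for such lengths.

**Limitations:** Three restrictions should be kept in mind.

- The bounds concern storage and access. Our constructions use the known model and polynomially many exact arithmetic operations. We claim neither near-linear preprocessing nor a learning algorithm.
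- The proofs need planarity, so they do not cover crossing diagonal moves.
- At zero temperature, all-pairs oracles with $n^{1+o(1)}$ space are known [17, 20]. We do not know whether the exponent $4/3$ can be lowered at positive temperature.

## 6 Conclusion

In a planar environment with boundary exits, direct access to the TR costs little more memory than the model, and each further task costs little more than its reward vector. The reason is that the rows of the TR have a linear total budget of variation along the boundary, whatever the rewards and dynamics. Two questions remain open: whether the compressed TR can be built without forming the full table, and whether the DR fits in almost linear space.

## A Theory

### A.1 Proof of Theorem 4.1

Suppose the ratio is not unimodal. Then for some $t>0$, the row vector $u=G(x',\cdot)-tG(x,\cdot)$ has strict signs $+,-,+,-$ at four points of $B$ in cyclic order. Since $G=\mathrm{Id}+GD$,
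$$u=\mathbf 1_{x'}-t\mathbf 1_x+uD .$$

Let $C$ be a component of the undirected graph induced on $\{u>0\}$. A vertex outside $C$ with a transition into $C$ has $u\le0$. If $x'\notin C$, summing the identity over $C$ gives
$$\sum_{w\in C}u(w)\le\sum_{w\in C}u(w)\sum_{w'\in C}D(w,w')<\sum_{w\in C}u(w),$$
which is impossible. Every component therefore contains $x'$, so $\{u>0\}$ is connected. The same argument for $-u$ shows that $\{u<0\}$ is connected.

We obtain two disjoint paths in the disc joining interleaved pairs of boundary points. This contradicts the Jordan curve theorem. $\blacksquare$

### A.2 Proof of Theorem 4.2

**Lemma A.1.** *Let $f$ be unimodal on $B'\subseteq B$, with oscillation at most $h$. For disjoint intervals $I_1,\dots,I_q$, the oscillations of $f$ on the sets $I_j\cap B'$ sum to at most $2h$.*

*Proof:* The sum is the integral over $t$ of the number of sets $I_j\cap B'$ that meet both $\{f>t\}$ and $\{f\le t\}$. Each such set contains two consecutive points of $B'$, one inside and one outside the arc $\{f>t\}$. There are at most two such pairs, and there are none outside a range of $t$ of length $h$. $\blacksquare$

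For a transition $e=(x,x')$ and $b\in B$ with $G(x,b)>0$, define
$$\phi_e(b)=\frac{H(x,x')\,G(x',b)}{G(x,b)} .$$
In an LMDP, this is the probability that the optimal policy for goal $b$, started at $x$, ever visits $x'$. It lies in $[0,1]$ by (1), and it is unimodal by Theorem 4.1. Let $\omega_e(I)$ be its oscillation on $\{b\in I:G(x,b)>0\}$. Lemma A.1 gives
$$\sum_j\omega_e(I_j)\le2.\tag{2}$$

**Lemma A.2.** *Let $U\subseteq V$ be non-empty and let $b\in B\setminus U$, with $G(x,b)>0$ for all $x\in U$. Then $\sum_{e\text{ leaving }U}\phi_e(b)\ge1$.*

*Proof:* Fix $x_0\in U$. Every walk from $x_0$ to $b$ uses a transition $e=(x,x')$ that leaves $U$. Cut a walk that uses $e$ at its first visit to $x$ and at its next visit to $x'$. This shows that the walks using $e$ have total weight at most
$$H(x_0,x)H(x,x')G(x',b)=H(x_0,x)G(x,b)\phi_e(b)\le G(x_0,b)\phi_e(b),$$
where the last step is (1). Sum over $e$ and divide by $G(x_0,b)$. $\blacksquare$

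Now fix $j$ and write $I=I_j$. We claim that for every transition $e=(x,x')$ and every $b\in I$ with $G(x,b)>0$,
$$\phi_e(b)\min\{d_I(x,x'),1\}\le2\omega_e(I).\tag{3}$$
This is clear if $\phi_e(b)=0$. Otherwise put $d=d_I(x,x')$. By (1), the support of row $x'$ is contained in that of row $x$. Hence $\min\phi_e=e^{-d}\max\phi_e$ on the support of row $x$ in $I$, also when $d=\infty$. Therefore $\omega_e(I)\ge\phi_e(b)(1-e^{-d})$, and (3) follows from $1-e^{-d}\ge\frac12\min\{d,1\}$.

The closed $d_I$-balls of radius $\delta/2$ around the points of $V_j$ are disjoint. At most $|I|$ of them contain a vertex of $I$, and at most one has a centre whose row vanishes on $I$. Let $c$ be any other centre, and choose $b\in I$ with $G(c,b)>0$.

For $0\le r\le\delta/2$, let $U_r$ be the closed ball of radius $r$ around $c$. All its rows have the same support in $I$, and $b\notin U_r$, so Lemma A.2 applies. A transition $(x,x')$ leaves $U_r$ exactly when $d_I(c,x)\le r<d_I(c,x')$. By the triangle inequality, these radii have measure at most $\min\{d_I(x,x'),1\}$. Integrating Lemma A.2 over $r$ and using (3),
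$$\frac\delta2\le2\sum_{e=(x,x'):\ x\in U_{\delta/2}}\omega_e(I).$$

Each transition starts in at most one of the balls, so
$$|V_j|\le|I_j|+1+\frac4\delta\sum_e\omega_e(I_j).$$
Sum over $j$ and apply (2) to the at most $6n$ transitions. The total is at most $2T+48n/\delta\le50n/\delta$. $\blacksquare$

### A.3 Proof of Theorem 4.3

Let $L=\lceil\log_2T\rceil$ and $\delta=\varepsilon/L$. Halve $B$ recursively down to singletons, and call the resulting intervals *blocks*. They form a binary tree of depth $L$.

At the root put $V_B=V$. For a child $J$ of a block $I$, let $V_J$ be a maximal subset of $V_I$ that is $\delta$-separated under $d_J$. By maximality, each $x\in V_I$ has a *representative* $p_J(x)\in V_J$ with $d_J(x,p_J(x))\le\delta$. Hence there is $c_J(x)>0$ with
$$G(x,b)\approx_\delta c_J(x)\,G(p_J(x),b)\qquad\text{for all }b\in J .$$
Store every $p_J(x)$ and $c_J(x)$. At each leaf $\{b\}$, store $G(x,b)$ for $x\in V_{\{b\}}$.

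Given $(x,b)$, descend from the root to $\{b\}$, replacing the current vertex by its representative at each step. Return the product of the scale factors and the leaf entry. The error is at most $L\delta=\varepsilon$.

Blocks of equal depth are disjoint, so Theorem 4.2 gives $\sum_I|V_I|\le n+50nL/\delta$. We store $O(1)$ words for each element of each $V_I$, which proves the space bound. $\blacksquare$

### A.4 Proof of Theorem 5.1

We take $\varepsilon\le1/100$ and obtain accuracy $16\varepsilon$, which suffices after rescaling. We may assume $y\ne0$.

**Removing ties.** Join consecutive points of $B$ along the circle and triangulate the inside. This gives a 2-connected plane graph with outer cycle $B$. Put $\zeta=e^{-nW}$ and $\eta=\varepsilon\zeta/(4ne^{3W})$. Let $D'=D+\Xi$, where $\Xi$ gives each orientation of each edge of this graph a weight in $[\eta,2\eta]$.

The row sums of $D'$ are at most $1-e^{-W}/2$, and the corresponding matrix $G'$ is positive. From $G'-G=G'\Xi G$, the perturbed values satisfy
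$$0\le z'(x)-z(x)\le2e^W\cdot2n\eta\cdot e^W\cdot e^W=\varepsilon\zeta .$$
A non-zero $z(x)$ is at least $\zeta$, because it includes the contribution of a simple path. So either $z(x)=0$ and $z'(x)\le\varepsilon\zeta$, or $z(x)\ge\zeta$ and $z'(x)\approx_\varepsilon z(x)$. It suffices to estimate $z'(x)$ to accuracy $15\varepsilon$ and to report zero when the estimate is below $\zeta/2$.

We choose $\Xi$ so that every $2\times2$ minor of $G'$ with columns in $B$ is non-zero. To see that this is possible, fix rows $x\ne x'$ and columns $b\ne b'$. The minor is a rational function of the transition weights. By Menger's theorem, two vertex-disjoint paths, possibly trivial, join $\{x,x'\}$ to $\{b,b'\}$. Giving their transitions small positive weights, and all other transitions weight zero, makes the minor non-zero. Thus none of these finitely many rational functions vanishes identically, and a generic $\Xi$ works. We now drop the primes.

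**The index.** Build the structure of A.3. For each non-singleton block $I$, let $E(I)$ consist of the at most four endpoints of its two children. For each pair $b\ne b'$ in $E(I)$ and each $x\in V_I$, store the rank of $G(x,b)/G(x,b')$ among the vertices of $V_I$. This increases the space by a constant factor.

A *reference* on $X\subseteq B$ is a positive vector $g$ on $X$ such that $G(x,\cdot)/g$ is unimodal and injective on $X$ for every $x\in V$. To *store* a reference, we record its entries and the forest of blocks contained in $X$. For each non-singleton block $I\subseteq X$ and each pair $b\ne b'$ in $E(I)$, we also record the position of $g(b)/g(b')$ among the ranked ratios. This takes $O(|X|)$ words. For $x\in V_I$, it lets us compare the values of $G(x,\cdot)/g$ on $E(I)$ exactly and in constant time.

**Lemma A.3.** *Let $g$ be a stored reference on $X$, let $x\in V$, and put $\rho=G(x,\cdot)/g$. For any block $I\subseteq X$, one can find in $O(L)$ time points $b^+,b^-\in I$ with $\rho(b^+)\ge e^{-\varepsilon}\max_I\rho$ and $\rho(b^-)\le e^{\varepsilon}\min_I\rho$.*

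*Proof:* Follow the representatives of $x$ from the root to $I$, and continue downwards as follows. At a non-singleton block $J$ with current vertex $x_J\in V_J$, put $f=G(x_J,\cdot)/g$. Find the maximiser $a$ of $f$ on $E(J)$. Move to the child $J'$ containing $a$, and replace $x_J$ by $p_{J'}(x_J)$. Let $b^+$ be the leaf reached.

At each such step, the maximum of $f$ on $J$ lies in $J'$. Otherwise it is attained at a point $b$ strictly between the endpoints $l<r$ of the other child. Then $a,l,b,r$ are in cyclic order, and injectivity gives $f(l),f(r)<f(a)<f(b)$. This contradicts unimodality.

For a block $J\subseteq I$ containing $b^+$, define
$$\Delta(w,J)=\max_{b\in J}\log\frac{G(w,b)}{g(b)}-\log\frac{G(w,b^+)}{g(b^+)} .$$
We have just shown that $\Delta(x_J,J)=\Delta(x_J,J')$. Also $|\Delta(w,J)-\Delta(w',J)|\le d_J(w,w')$, and $d_J$ can only decrease when $J$ shrinks. Thus each of the at most $L$ replacements, including those above $I$, changes $\Delta$ by at most $\delta$. At the leaf $\Delta=0$, so $\Delta(x,I)\le\varepsilon$.

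The same argument with $1/f$ gives $b^-$. $\blacksquare$

**Lemma A.4.** *For every $X\subseteq B$ with $|X|\ge3$, there are a reference $g$ on $X$ and distinct points $a_1,a_2,a_3\in X$ such that:*

1. *$g(b)y(b)\le6$ for all $b\in X$;*
2. *$G(x,a_j)/g(a_j)\le z(x)$ for all $x\in V$ and all $j$;*
3. *each of the three arcs of $X$ strictly between the $a_j$ has at most $2|X|/3$ points.*

*Proof:* Define $\bar y(b)=\max_{c\in B}G(b,c)y(c)/G(b,b)$, so that $\bar y\ge y$ and $\bar y>0$. By (1), for all $x\in V$ and $b\in B$,
$$G(x,b)\bar y(b)=\max_{c\in B}H(x,b)G(b,c)y(c)\le\max_{c\in B}G(x,c)y(c)\le z(x).\tag{4}$$
When $x=b$, the first inequality is an equality. We can therefore choose, for each $x\in V$, a maximiser $\sigma(x)$ of $G(x,\cdot)\bar y$ on $X$, with $\sigma(b)=b$ for $b\in X$.

Split $X$ into three non-empty arcs $A_1,A_2,A_3$ of size at most $\lceil|X|/3\rceil$. Give $x$ the colour $j$ if $\sigma(x)\in A_j$. Outside the disc, draw auxiliary edges between cyclically consecutive points of $X$, forming a new outer cycle that encloses the whole graph.

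We now use Sperner's parity argument. The new outer cycle has exactly one edge with colours $\{1,2\}$. Each edge not on that cycle lies on two bounded faces. So some bounded face has an odd number of $\{1,2\}$-edges. A cycle coloured only with $1$ and $2$ has an even number of them, so this face contains vertices $w_1,w_2,w_3$ of colours $1,2,3$.

Put $a_j=\sigma(w_j)\in A_j$ and
$$g(b)=\sum_{j=1}^3\alpha_j\,\frac{G(w_j,b)}{G(w_j,a_j)\,\bar y(a_j)},\qquad\alpha_j\in[1,2].$$
The choice of $\sigma$ gives $g\bar y\le6$ on $X$, which implies item 1. Also $g(a_j)\bar y(a_j)\ge1$, which with (4) gives item 2. Each arc in item 3 has at most $2\lceil|X|/3\rceil-2\le2|X|/3$ points.

It remains to make $g$ a reference. Insert a new vertex in the chosen face, with transitions to $w_1,w_2,w_3$ and no incoming transitions. Give these transitions weights proportional to the three coefficients in $g$, with sum below one. The old entries of $G$ do not change, and the new row is proportional to $g$ on $X$. The result is a disc network with boundary set $X$, so Theorem 4.1 shows that every $G(x,\cdot)/g$ is unimodal on $X$.

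Finally, for $b\ne b'$ the expression $G(x,b)g(b')-G(x,b')g(b)$ is linear in $\alpha$. Whenever $w_j\ne x$, the coefficient of $\alpha_j$ is a positive multiple of a non-zero minor. Choosing $\alpha$ outside finitely many planes gives injectivity. $\blacksquare$

**The record.** Build a tree of subsets with root $B$. A set with at most two points is a leaf. To any other set $X$, apply Lemma A.4, and let its children be the three arcs $X_1,X_2,X_3$. Store the points $a_j$, the values $g(a_j)$, and the reference $g$ restricted to each child. For every block $I$ contained in a child, also store
$$\kappa(I)=\sum_{b\in I}g(b)y(b).$$

The tree has depth $O(L)$, and sets of equal depth are disjoint. Together with $y$, the record therefore takes $O(TL)$ words. A set at depth $k$ is an intersection of $k$ arcs of $B$. It is hence a union of at most $k+1$ intervals, and has $O(L^2)$ maximal blocks.

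**The query.** Given $x$, descend this tree while accumulating a sum. At a leaf, add $\widehat G(x,b)y(b)$ for each of its points. At an internal node $X$, add the corresponding terms for $a_1,a_2,a_3$, and stop if all children are empty. Otherwise put
$$\rho=G(x,\cdot)/g,\qquad\hat\rho=\widehat G(x,\cdot)/g,\qquad t=\max_j\rho(a_j).$$
Item 2 of Lemma A.4 gives $t\le z(x)$.

Apply Lemma A.3 to the maximal blocks of the three children. Among the resulting points $b^+$, let $\hat b$ maximise $\hat\rho$. Then $\rho(\hat b)\ge e^{-3\varepsilon}\rho(b)$ for every $b$ in any child.

The descent will continue in the child containing $\hat b$. Let $Y$ be the union of the other two children. Any $b\in Y$ is separated from $\hat b$ by two of the $a_j$, so unimodality gives $\min\{\rho(b),\rho(\hat b)\}\le t$. Hence
$$\rho\le e^{3\varepsilon}t\quad\text{on }Y.\tag{5}$$

Before descending, we estimate the contribution of $Y$. Let $\theta=(\varepsilon/T)\max_j\hat\rho(a_j)$, and process each maximal block of the two children in $Y$. For a block $I$, Lemma A.3 provides
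$$u^+=\hat\rho(b^+)\approx_{2\varepsilon}\max_I\rho,\qquad u^-=\hat\rho(b^-)\approx_{2\varepsilon}\min_I\rho .$$
Apply the first of the following rules that fits.

- (a) If $u^+\le\theta$, discard $I$.
- (b) If $u^+\le e^{5\varepsilon}u^-$, add $u^+\kappa(I)$ to the sum.
- (c) Otherwise, process both halves of $I$.

A singleton has $u^+=u^-$, so it never reaches rule (c).

**Accuracy.** Over the whole descent, each point of $B$ is accounted for exactly once. Under rule (b), $u^+\approx_{7\varepsilon}\rho(b)$ for all $b\in I$. The added term therefore approximates $\sum_{b\in I}G(x,b)y(b)$ to accuracy $7\varepsilon$.

By item 1 of Lemma A.4, a discarded point satisfies
$$G(x,b)y(b)=\rho(b)g(b)y(b)\le6e^{2\varepsilon}\theta\le7\varepsilon z(x)/T .$$
The discarded points together contribute at most $7\varepsilon z(x)$. The output thus lies between $e^{-7\varepsilon}(1-7\varepsilon)z(x)\ge e^{-15\varepsilon}z(x)$ and $e^{7\varepsilon}z(x)$.

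**Time.** A block split by rule (c) has $\max_I\rho>e^{-2\varepsilon}\theta$ and $\max_I\rho>e^{\varepsilon}\min_I\rho$. So the function
$$\psi=\log\max\{\rho,\,e^{-3\varepsilon}\theta\}$$
has oscillation at least $\varepsilon$ on that block. On $Y$, the function $\psi$ is unimodal, and by (5) its oscillation is at most $\log(T/\varepsilon)+7\varepsilon$.

By Lemma A.1, only $O(\varepsilon^{-1}\log(T/\varepsilon))$ blocks of each depth are split. One node therefore processes $O(L^2+\varepsilon^{-1}L\log(T/\varepsilon))$ blocks, each in $O(L)$ time. The descent visits $O(L)$ nodes, which gives the stated bound. $\blacksquare$

### A.5 Proof of Theorem 5.2

We use two published results on a triangulated, 2-connected plane graph $\Gamma$ with $k$ vertices.

- **Cycle separators [21].** There is a simple cycle of length $O(\sqrt k)$ with at most $2k/3$ vertices strictly on each side.
- **Divisions [22, Theorem 1 and Lemma 9].** For every $r\le k$ above an absolute constant, the edges of $\Gamma$ can be covered by $O(k/r)$ connected subgraphs, called regions. Each region has at most $r$ vertices, of which $O(\sqrt r)$ are shared with other regions. It has $O(1)$ *holes*, meaning faces that are not faces of $\Gamma$.

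For $U\subseteq V$, let $G_U(x,u)$ be the weight of the walks from $x$ to $u$ that stay in $U$. For $x\in U$ and $b\notin U$, let $K_U(x,b)$ be the weight of the walks from $x$ to $b$ that stay in $U$ until their last step. Splitting a walk at its first exit gives
$$G(x,u)=G_U(x,u)+\sum_{b\notin U}K_U(x,b)\,G(b,u),\qquad x\in U.\tag{6}$$
We will use the vectors $G(\cdot,u)$ as tasks. Their non-zero entries lie in $[e^{-nW},e^W]$, so we replace $W$ by $nW$. This changes the word length by only a constant factor.

**Lemma A.5.** *Let $U$ and $\Sigma$ be disjoint vertex sets. Suppose that a plane graph contains all transitions from $U$ to $U\cup\Sigma$, as well as a connected subgraph that contains $\Sigma$ and avoids $U$. Then the sums $\sum_{b\in\Sigma}K_U(x,b)y(b)$, for $x\in U$, can be evaluated up to $\approx_\varepsilon$ in time $O(\varepsilon^{-1}\log^3n\log(n/\varepsilon))$. This uses an index of $O(\varepsilon^{-1}(|U|+|\Sigma|)\log^2n)$ words and $O(|\Sigma|\log n)$ words per task $y$.*

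*Proof:* We may assume that $\Sigma$ is non-empty. Take a minimal tree containing $\Sigma$ in the connected subgraph. Its leaves lie in $\Sigma$, so the tree degrees of the vertices of $\Sigma$ sum to at most $2|\Sigma|$.

Keep only the entries of $D$ from $U$ to $U\cup\Sigma$. Removing a thin open neighbourhood of the tree from the sphere leaves a closed disc. For each $b\in\Sigma$, place one copy of $b$ on the boundary circle in each angle between consecutive tree edges at $b$, or a single copy if the tree has no edges. Redirect every transition entering $b$ to the copy in its angle.

This is a disc network with at most $2|\Sigma|$ boundary vertices, all with zero rows in $D$. Give each copy of $b$ the value $y(b)$ and apply Theorem 5.1. $\blacksquare$

**An oracle with exponent $3/2$.** Consider a planar network on $k\le n$ vertices. If $k$ is bounded by a constant, store its matrix $G$. Otherwise triangulate it, take a cycle separator $\Sigma$, and let $U$ be the complement of $\Sigma$.

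Store the rows of $G$ indexed by $\Sigma$. Apply Lemma A.5 with one task $G(\cdot,u)|_\Sigma$ for each vertex $u$, which handles the sum in (6). The term $G_U(x,u)$ vanishes unless $x$ and $u$ lie strictly on the same side of the cycle. We handle it by recursing on the networks induced on the two sides.

The subnetworks at depth $j$ are disjoint and have at most $(2/3)^jk$ vertices each. The total space is therefore $O(k^{3/2}\log n+\varepsilon^{-1}k\log^3n)$, and a query evaluates $O(\log n)$ tasks.

**The final oracle.** Triangulate the whole graph to obtain $\Gamma$, and take a division with $r=\lceil n^{2/3}\rceil$. For a region $P$, let $\partial P$ consist of its vertices incident with an edge of $\Gamma$ outside $P$, and let $P^\circ=V(P)\setminus\partial P$. Then $|\partial P|=O(\sqrt r)$, and every vertex of $\partial P$ lies on a hole.

Assign each vertex $u$ to one region $P$ containing it. A query $(x,u)$ falls into one of three cases, which we distinguish using a table of size $n$ per region.

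1. If $x\in\partial P$, we store $G(x,u)$ explicitly.
2. If $x\notin V(P)$, we use (6) with $U=V\setminus V(P)$. The first term vanishes, and only $b\in\partial P$ contribute to the sum. Lemma A.5 applies because $P$ is connected.
3. If $x\in P^\circ$, we use (6) with $U=P^\circ$. The first term is zero if $u\in\partial P$, and otherwise comes from the preceding oracle built on $P^\circ$. For the sum, partition $\partial P$ into $O(1)$ sets, each lying on one hole. For each set, add to $P$ an auxiliary vertex inside that hole, joined to all members of the set. Lemma A.5 applies with this star as the connected subgraph.

All terms are non-negative, so adding their approximations preserves the accuracy $\varepsilon$. A query evaluates $O(\log n)$ tasks, which gives the stated time. The space is
$$O\!\left(\frac nr\Big(\varepsilon^{-1}n\log^2n+r^{3/2}\log n+\varepsilon^{-1}r\log^3n\Big)+n\sqrt r\log n\right)=O\big(\varepsilon^{-1}n^{4/3}\log^2n\big).\qquad\blacksquare$$
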